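# The Training Cost of Source Noise: Capacity Threshold and Minimax Redundancy in Empirical Quantizer Design

Claude

*Autonomous unpublished manuscript*

***Abstract*— The design of a $k$-dimensional, rate-$R$ vector quantizer for a noisy source from $m=e^{k\alpha}$ training vectors is considered, for large $k$, squared error, and an arbitrary bounded source distribution. The noise is a known, identifiable memoryless channel of capacity $C$ that satisfies mild regularity conditions. It is shown that the minimax excess distortion vanishes if $\alpha>C$ and, unless the channel is noiseless, does not vanish if $\alpha<C$. This holds at every rate $R>0$, and for both clean and noisy training vectors. A single-letter formula is obtained for the limiting excess distortion when $\alpha<\min(R,C)$. For $R\le\alpha<C$, single-letter bounds are given that meet as $\alpha\uparrow C$. Their common limit $J(R)$ is the difference of two distortion-rate functions that differ only in the order of a Markov chain. For white Gaussian noise and sources in a ball, the whole transition is determined: if $\log m=kC+t\sqrt{kv}$, where $v$ is the channel dispersion, then the minimax excess distortion tends to $J(R)(1-\Phi(t))$, with $J(R)$ in closed form.**

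***Index Terms*—Empirical vector quantizer design, noisy sources, training sets, channel capacity, dispersion, denoising.**

## I. Introduction

The amount of data needed to train an ordinary vector quantizer is governed by the size of its codebook. A quantizer with $N=e^{kR}$ codewords can be learned from $e^{kR+o(k)}$ training vectors [2], [3], and Merhav and Ziv [4] showed that side information of this exponential order is in general necessary.

Linder, Lugosi, and Zeger [1] asked how noise changes the problem. For channel noise they recovered the noiseless convergence rate, by an argument that again needs only $e^{kR+o(k)}$ vectors. For source noise they proved consistency from noisy training vectors, and they obtained the rate $O(\sqrt{\log m/m})$ from clean ones under additional conditions. They conjectured that design from noisy vectors is a harder problem. The obstacle is that the optimal encoder quantizes the conditional mean $E[X|Y]$ (see [5], [6]), so its cells are not determined by the codebook.

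Much has since been learned in fixed dimension. For Gaussian noise, the conditional mean, or equivalently the score, is the subject of [9]–[12]. Loustau [8] learns a quantizer of the *clean* source from noisy samples, and Dembo and Weissman [7] study universal noisy source coding without training. Two works are closest to our question about the dimension. Goldfeld *et al.* [13] bound the total variation error of a Gaussian-smoothed empirical measure by $c^km^{-1/2}$, and they use a channel codebook to prove an exponential lower bound for entropy estimation. Biroli *et al.* [14] use methods of statistical physics to locate the sample size below which the plug-in denoiser of [1, Theorem 3] memorizes its data. These results do not determine how much data the best quantizer design needs, or how much is lost with less.

We determine the training exponent for identifiable memoryless noise satisfying the conditions of Section II. It is the *capacity $C$ of the channel that corrupts the source*, whatever the rate of the quantizer. Thus, when $R<C$, noisy source design needs exponentially more data than noiseless or noisy channel design at the same rate. This confirms the conjecture of [1] in the sense of large block length. The cause, however, is not the noise in the training set, since clean training vectors give the same exponent.

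We also quantify the loss. Theorem 1 gives the exact limiting redundancy for $\alpha<\min(R,C)$, and the exact height of its jump at $\alpha=C$ for every $R$. For Gaussian noise, Theorem 2 resolves this jump on the scale $\sqrt k$. For $R\le\alpha<C$ we obtain bounds, which we show to agree only as $\alpha\uparrow C$. All results concern the worst source in each dimension, and our design rules are not computationally efficient.

Several tools are borrowed. Random codebooks appear as hard sources in [4], [13]. Truncation of the information density and soft covering come from channel resolvability [15], [16]. Our loss estimates adapt those of universal denoising [17], [18] and the Gaussian data splitting of [20]. Randomization for the purpose of combining two denoisers was used by Ordentlich [19], and compression by rejection sampling is from [21].

Section II gives the definitions, and Section III proves general upper and lower bounds. Section IV treats memoryless noise, including transmission over a second noisy channel. Section V treats Gaussian noise and denoising.

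## II. Preliminaries

### A. Design Rules and Redundancy

Logarithms are natural. The source $X$ has an unknown distribution $\mu$ on a known set $\mathcal X_k\subset\mathbb R^k$. The encoder observes $Y$, which has the known conditional density $h(y|x)=\prod_i h(y_i|x_i)$. The density of $Y$ is denoted by $g_\mu$, and $E_x,P_x$ refer to $X=x$.

A *quantizer* is a measurable function $Q$ of $Y$ with at most $N=\lfloor e^{kR}\rfloor$ values. Put
$$d(x,u)=\frac1k\|x-u\|^2,\qquad D(Q,\mu)=E\,d(X,Q(Y)),\qquad D^*(\mu)=\inf_QD(Q,\mu).$$
For a codebook $\mathcal C$, let $d(x,\mathcal C)=\min_{c\in\mathcal C}d(x,c)$. A *random quantizer* is a quantizer selected by an independent seed, and its distortion is averaged over the seed.

A *design rule* maps $m=m_k$ training vectors, and possibly a seed, to a quantizer $\hat Q$. The *minimax redundancy* is
$$\Delta_k=\inf_{\hat Q}\sup_\mu\big\{E\,D(\hat Q,\mu)-D^*(\mu)\big\}.$$
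We write $\Delta_k^{\rm clean}$ if the training vectors are i.i.d. copies of $X$, and $\Delta_k^{\rm noisy}$ if they are i.i.d. copies of $Y$. Since the designer can simulate the noise, $\Delta_k^{\rm clean}\le\Delta_k^{\rm noisy}$. A statement about $\Delta_k$ applies to both. Throughout, $k^{-1}\log m\to\alpha\in(0,\infty)$.

### B. The Two Noise Models

*Model A (memoryless noise):* Here $\mathcal X_k=\mathcal X^k$ for a compact set $\mathcal X\subset[0,1]$. The single-letter densities $h(\cdot|x)$ are taken with respect to a probability measure $\lambda$ on a standard Borel space. We assume:

- (A1) $\|h(\cdot|x)-h(\cdot|x')\|_1\le K|x-x'|^s$ for some $K$ and $s\in(0,1]$.
- (A2) $\sup_x\int h(y|x)\log^2h(y|x)\,\lambda(dy)<\infty$.
- (A3) If $\sigma$ is a finite signed measure on $\mathcal X$ and $\int h(\cdot|x)\sigma(dx)=0$ a.e., then $\sigma=0$.

Every discrete channel with linearly independent rows qualifies. So does additive noise with finite variance and a density of bounded variation, with $\lambda$ the Cauchy law. In that case (A3) is automatic, because the Fourier transform of $\sigma$ is entire and vanishes near the origin.

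*Model B (Gaussian noise):* Here $\mathcal X_k=\{x:\|x\|^2\le kB\}$ with $B>0$, and $Y=X+Z$ with $Z$ standard normal.

Let $\mathcal V_k$ be $[0,1]^k$ in Model A and $\mathcal X_k$ in Model B. Projection onto $\mathcal V_k$ does not increase distortion. We therefore take all reproductions in $\mathcal V_k$, so that $d$ is bounded. "With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$, uniformly in the source vectors and codebooks under discussion.

### C. Two Distortion-Rate Functions

In Model A, let a single letter $X$ have law $p$ and output $Y$. Put $I(p)=I(X;Y)$ and $C=\sup_pI(p)$, and define
$$D_+(R,p)=\inf\{E(X-V)^2:\ X\to Y\to V,\ I(V;Y)\le R\},$$
$$D_-(R,p)=\inf\{E(X-U)^2:\ U\to X\to Y,\ I(U;Y)\le R\},$$
with $U,V\in[0,1]$. The first is the indirect distortion-rate function. The converse coding theorem [5] gives $D^*(p^k)\ge D_+(R,p)$. The second is a distortion–leakage function of the kind introduced by Yamamoto [22], and it vanishes for $R\ge I(p)$. By data processing, the ordinary distortion-rate function $D_0(R,p)$ lies between them.

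Both functions are convex and nonincreasing in $R$, with values in $[0,1]$. Hence
$$0\le D_\pm(r,p)-D_\pm(r',p)\le (r'-r)/r,\qquad 0<r\le r'.\tag{1}$$
By (1) and rounding, the infima at $R>0$ are unchanged if $U,V$ take finitely many values and the information constraints are strict.

## III. General Bounds on the Redundancy

This section applies to both models. The first lemma, proved in Appendix A, shows that distortion can be evaluated from noisy data with constants that do not depend on $k$.

*Lemma 1:* For every $\epsilon>0$ there is an $L$ such that the following holds for all large $k$. For every random map $Q$ from the outputs into $\mathcal V_k$, there is a function $\psi_Q$ with $|\psi_Q|\le L$ and
$$\sup_x|E_x\psi_Q(Y)-E_xd(x,Q(Y))|\le\epsilon .$$
In Model B, moreover, any two random quantizers $Q_1,Q_2$ can be merged into a random map $Q'$ that uses the union of their codebooks and satisfies
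$$E_xd(x,Q'(Y))\le E_x\min_jd(x,Q_j(Y))+O(k^{-1/6})$$
uniformly.

The lemma has two consequences. First, for all $Q,\mu,\mu'$,
$$|D(Q,\mu)-D(Q,\mu')|\le2\epsilon+L\|g_\mu-g_{\mu'}\|_1.\tag{2}$$
Second, let $\mathcal F$ be a finite family of random quantizers with $\log|\mathcal F|=o(m)$. Select the member that minimizes $\sum_l\psi_Q(Y_l)$. By Hoeffding's inequality, the expected largest deviation of the sample means is at most $L\sqrt{2\log(2|\mathcal F|)/m}$. Since $\epsilon$ is arbitrary,
$$\Delta_k^{\rm noisy}\le\sup_\mu\Big\{\min_{Q\in\mathcal F}D(Q,\mu)-D^*(\mu)\Big\}+o(1).\tag{3}$$

For a set $A$ of pairs $(x,y)$, let $D_A(Q,\mu)=E[d(X,Q(Y))1_A(X,Y)]$. Call $A$ *$\gamma$-dominated* if there is a probability density $q$ such that $h(y|x)\le\gamma q(y)$ on $A$.

*Lemma 2:* If $A$ is $\gamma$-dominated, then for every $\mu$ and $n$ there is an empirical measure $\nu$ of $n$ points from the support of $\mu$ such that
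$$\sup_Q|D_A(Q,\nu)-D_A(Q,\mu)|\le b^2\sqrt{\gamma/n}.$$
The supremum is over all random maps into $\mathcal V_k$. Here $b=2$ in Model A and $b=1+B$ in Model B.

*Proof:* We have $d(x,u)=\langle\phi(x),\phi^*(u)\rangle$, where
$$\phi(x)=\big(\|x\|^2/k,\ \sqrt{2/k}\,x,\ 1\big),\qquad \phi^*(u)=\big(1,\ -\sqrt{2/k}\,u,\ \|u\|^2/k\big).$$
Both vectors have norm at most $b$. The supremum is therefore at most $b$ times the integral over $y$ of
$$\Big\|\int\phi(x)h(y|x)1_A(x,y)\,(\nu-\mu)(dx)\Big\|.$$
If the $n$ points are drawn independently from $\mu$, this norm has second moment at most $b^2\gamma q(y)g_\mu(y)/n$. Take square roots and use $\int\sqrt{qg_\mu}\le1$. □

*Lemma 3:* Let $T(\cdot|y)$ be a conditional density, $r$ a density, and $\gamma\ge1$. There is a random quantizer $G$ with $n$ levels such that, for each $y$, the total variation distance between the law of $G(y)$ and $T(\cdot|y)$ is at most
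$$e^{-n/\gamma}+P\{T(V|y)>\gamma r(V)\},\qquad V\sim T(\cdot|y).$$

*Proof:* Draw $n$ codewords independently from $r$. Accept each with probability $\min\{1,T/(\gamma r)\}$. Output the first accepted one, or the first codeword if none is accepted. With $a=\int\min(T,\gamma r)\le1$, the output density is at least
$$\min(T,\gamma r)\,\frac{1-e^{-an/\gamma}}{a}\ \ge\ \min(T,\gamma r)\,(1-e^{-n/\gamma}).\qquad\square$$

Our design learns a quantizer on a dominated set. Outside that set it uses a small untrained quantizer $G$.

*Proposition 1:* Let $G$ be a random quantizer with at most $N/k$ levels. Let $\mathfrak A$ be a family of $(m/k^3)$-dominated sets with $\log|\mathfrak A|=o(m)$. Suppose that for each $A\in\mathfrak A$, and each quantizer $Q$ with at most $N-\lceil N/k\rceil$ levels, there is a random $N$-level quantizer $Q'$ such that, uniformly,
$$E_xd(x,Q'(Y))\le E_x\big[d(x,Q(Y))1_A+d(x,G(Y))1_{A^c}\big]+o(1).\tag{4}$$
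Then
$$\Delta_k^{\rm noisy}\le\sup_{|\mathcal C|\le N}\ \min_{A\in\mathfrak A}\ \sup_xE_x\big[\big(d(x,G(Y))-d(x,\mathcal C)\big)1_{A^c}\big]+o(1),$$
where $\mathcal C$ ranges over codebooks in $\mathcal V_k$.

*Proof:* In Model A, round each source coordinate to a $k^{-2/s}$-net of $\mathcal X$. In Model B, round the source to a $1/k$-net of the ball. This changes the conditional law of $Y$ by $o(1)$ in total variation, so it changes every distortion by $o(1)$. In (3) we may thus assume that $\mu$ is supported on a fixed grid of cardinality $e^{O(k\log k)}$.

Let $n=\lfloor m/k^2\rfloor$. For each $A\in\mathfrak A$ and each $n$-point empirical measure $\nu$ on the grid, choose $Q_{\nu,A}$ to minimize $D_A(\cdot,\nu)$, to within $1/k$, among quantizers with $N-\lceil N/k\rceil$ levels. Let $\mathcal F$ consist of the corresponding $Q'_{\nu,A}$ from (4). Then
$$\log|\mathcal F|=O(nk\log k)+o(m)=o(m).$$

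Given $\mu$, take $Q^*$ within $1/k$ of optimal, and let $\mathcal C$ be its codebook. Deleting its $\lceil N/k\rceil$ least probable codewords changes $Q^*(Y)$ with probability $o(1)$. So for any $A\in\mathfrak A$, Lemma 2 provides a $\nu$ with
$$D_A(Q_{\nu,A},\mu)\le D_A(Q^*,\mu)+o(1).$$
By (4),
$$D(Q'_{\nu,A},\mu)\le D(Q^*,\mu)+E\big[\big(d(X,G(Y))-d(X,Q^*(Y))\big)1_{A^c}\big]+o(1).$$
Now use $d(X,Q^*(Y))\ge d(X,\mathcal C)$ and (3). □

The lower bound uses a source that is a secret channel code, whose words cluster around a coarser codebook. An encoder that knows the source can decode the word and name its cluster. The clusters are numerous enough that knowing them does not help the designer.

*Proposition 2:* For each $k$, let $U\to X\to Y$, where $X\in\mathcal X_k$ and $Y$ is the channel output. Let $\mu_0$ be the law of $X$, let $g_0=g_{\mu_0}$, and let $\bar U$ be the projection of $U\in\mathbb R^k$ onto $\mathcal V_k$. Assume one of the following:

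- (H1) $U=X$ and $\alpha<R$.
- (H2) For some $\beta>0$, the conditional density of $Y$ given $U$ satisfies $P\{g(Y|U)>e^{k(R-\beta)}g_0(Y)\}\to0$.

Let $F=\{h(Y|X)>k^2m\,g_0(Y)\}$, and let $G$ be any random quantizer with at most $N/2$ levels. Then
$$\Delta_k^{\rm clean}\ge D^*(\mu_0)-E[d(X,\bar U)1_F]-E[d(X,G(Y))1_{F^c}]-o(1).$$

*Proof:* Put $n=km$. We construct a random source.

Under (H1), set $\mu_1=\mu_0$, draw $x_1,\dots,x_n$ independently from $\mu_1$, and let $u_l=x_l$.

Under (H2), first draw $N'=\lfloor N/2\rfloor$ independent copies of $U$, called centers. Draw $u_1,\dots,u_n$ independently and uniformly from the centers, and draw each $x_l$ from the law of $X$ given $U=u_l$. Given the centers, the $x_l$ are i.i.d. with some law $\mu_1$. Split $g(y|u)$ according to whether it exceeds $e^{k(R-\beta)}g_0(y)$. The variance computation of Lemma 2 then gives the soft covering bound
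$$E\|g_{\mu_1}-g_0\|_1\le2P\{g(Y|U)>e^{k(R-\beta)}g_0(Y)\}+\sqrt{e^{k(R-\beta)}/N'}\to0.\tag{5}$$

In both cases, the source is $X=x_l$ with $l$ uniform on $\{1,\dots,n\}$.

With probability at least $1-1/k$, the index of the test vector differs from all $m$ training indices. On this event, given the centers, the training data, and the seed, the test vector has law $\mu_1$. By (2) and (5), every design rule has average distortion at least $D^*(\mu_0)-o(1)$.

An informed encoder searches for indices $l$ with $h(y|x_l)>kn\,g_0(y)$. If there is exactly one, it outputs $\bar u_l$. Otherwise it outputs $G(y)$. For large $k$ this uses at most $N$ levels.

Given the centers and the true index, the other $x_l$ are independent of $Y$, and $Y$ has density $g_{\mu_1}$. If $Y$ had density $g_0$, each of them would pass the test with probability at most $1/(kn)$, by Markov's inequality. So some wrong index passes with probability at most $1/k+E\|g_{\mu_1}-g_0\|_1\to0$. Finally, the true triple $(u_l,x_l,Y)$ is distributed as $(U,X,Y)$. The informed encoder thus has average distortion at most
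$$E[d(X,\bar U)1_F]+E[d(X,G(Y))1_{F^c}]+o(1).$$
Subtracting this from the designer's distortion proves the claim. □

## IV. Empirical Design for Memoryless Source Noise

Call a density $q$ with respect to $\lambda$ *admissible* if $\inf q>0$, and put $\kappa_q(x)=E_x\log(h(Y|x)/q(Y))$ for a single letter $x$. The following facts are proved in Appendix B. Continuity in $p$ refers to the weak topology.

*Lemma 4:* In Model A, let $R>0$.

a) The functions $x\mapsto E_xf(Y)$, with $f$ bounded, form a dense subspace of the continuous functions on $\mathcal X$.

b) For admissible $q$, the function $\kappa_q$ is continuous and $\sup_xE_x\log^2(h(Y|x)/q(Y))<\infty$. Also $I(p)=\inf_q\int\kappa_q\,dp$.

c) $I$ is upper semicontinuous and has a unique maximizer $p^*$. In the variable $p$, $D_+(R,p)$ is upper semicontinuous and $D_-(R,p)$ is lower semicontinuous.

d) If $X\sim p$ is not almost surely a function of $Y$, then $D_-(R,p)<D_+(R,p)$.

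*Theorem 1:* Assume Model A, and let $R>0$ and $k^{-1}\log m\to\alpha>0$.

i) If $\alpha>C$, then $\Delta_k\to0$.

ii) If $\alpha<\min(R,C)$, then
$$\Delta_k\to\sup\{D_+(R,p):\ I(p)\ge\alpha\}.$$

iii) If $\alpha<C$, then
$$\liminf_k\Delta_k\ \ge\sup_{p:\,I(p)>\alpha}\big[D_+(R,p)-D_-(R,p)\big],\tag{6}$$
$$\limsup_k\Delta_k\ \le\sup_{p:\,I(p)\ge\alpha}\big[D_+(R,p)-D_-(R+I(p)-\alpha,\,p)\big].\tag{7}$$
As $\alpha\uparrow C$, both right-hand sides converge to
$$J(R)=D_+(R,p^*)-D_-(R,p^*).$$

iv) The right-hand side of (6) is positive for every $\alpha<C$ if two distinct inputs have output laws that are not mutually singular. Moreover, $J(R)>0$ if $X$ is not a function of $Y$ under $p^*$.

For example, let a binary source be observed through a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. The training exponent is $\log2-H(\delta)$, where $H$ is the binary entropy, however small the rate of the quantizer.

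*Proof: Step 1 (lower bounds).* Let $I(p)>\alpha$. Apply Proposition 2 to $k$ independent copies of a single-letter chain $U\to X\to Y$ with $X\sim p$. By the law of large numbers $P(F)\to1$, and (H2) holds if $I(U;Y)<R$. Since $D^*(p^k)\ge D_+(R,p)$, we obtain (6).

If $\alpha<R$, we use (H1) instead and get $\liminf\Delta_k\ge D_+(R,p)$. This extends to $I(p)=\alpha<C$. Indeed, let $p_\eta=(1-\eta)p+\eta p^*$. Concavity of mutual information in the input law gives $I(p_\eta)>\alpha$ and
$$D_+(R,p_\eta)\ge(1-\eta)D_+(R/(1-\eta),p).$$
Let $\eta\to0$ and use (1).

*Step 2 (three kinds of joint types).* Let $\bar\Delta\ge0$ be the right-hand side of (7), taken to be zero if $\alpha>C$. We prove $\limsup\Delta_k^{\rm noisy}\le\bar\Delta$. Fix $\epsilon>0$ and a finite $\epsilon$-net $\mathcal U$ of $[0,1]$.

A *test channel* is a kernel $T$ from single output letters to a finite subset of $[0,1]$, together with a strictly positive distribution $r$ on that subset. With it we associate the continuous functions
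$$a(x)=E_x(x-V)^2,\qquad \rho(x)=E_x\log\frac{T(V|Y)}{r(V)}.$$
Every probability measure $\pi$ on $\mathcal U\times\mathcal X$ satisfies at least one of the following conditions.

- (K1) $\int\kappa_q(x)\,d\pi<\alpha$ for some admissible $q$.
- (K2) $R+\int\kappa_{q_u}(x)\,\pi(du,dx)<\alpha$ for some admissible $(q_u)_{u\in\mathcal U}$.
- (K3) $\int\rho\,d\pi<R$ and $\int[a(x)-(x-u)^2]\,d\pi<\bar\Delta+\epsilon$ for some test channel.

To see this, let $(U,X)\sim\pi$ and $X\sim p$, and suppose that (K1) and (K2) fail. By Lemma 4b), $I(p)\ge\alpha$ and $R+I(X;Y|U)\ge\alpha$. Therefore
$$I(U;Y)=I(p)-I(X;Y|U)\le R+I(p)-\alpha,$$
and so $E(X-U)^2\ge D_-(R+I(p)-\alpha,p)$. A test channel that nearly attains $D_+(R,p)$, with $r$ the law of $V$, now satisfies (K3).

For fixed $q$, $(q_u)$, or test channel, each condition defines an open set of measures $\pi$. By compactness, finitely many such objects suffice. They suffice with a margin: for some $\beta\in(0,R/5)$, we may replace $\alpha$ by $\alpha-5\beta$ in (K1) and (K2), and $R$ by $R-5\beta$ in (K3). If $\alpha\le R$, condition (K2) never holds and is discarded.

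Round every codebook into $\mathcal U^k$. This changes $d(x,\mathcal C)$ by at most $2\epsilon$. Given a rounded $\mathcal C$, the *kind* of $x$ is that of the joint type of $(c,x)$, where $c$ is a nearest codeword.

*Step 3 (the untrained quantizer).* For the $j$th test channel, let $\bar a_j$ and $\bar\rho_j$ be the averages of $a_j(x_i)$ and $\rho_j(x_i)$ over $i$. Apply Lemma 3 to the product channel, with $\lceil e^{k(R-\beta)}\rceil$ levels and $\gamma=e^{k(R-2\beta)}$, to obtain $G_j$. By Chebyshev's inequality, if $\bar\rho_j\le R-3\beta$, then $d(x,G_j(Y))\le\bar a_j+\epsilon$ w.h.p.

By Lemma 4a), the encoder can estimate all $\bar a_j,\bar\rho_j$ to within $\min(\beta,\epsilon)$ w.h.p., using averages of bounded functions of the $Y_i$. Among those $j$ whose estimated $\bar\rho_j$ is at most $R-4\beta$, let it use the $G_j$ with the smallest estimated $\bar a_j$. If there is no such $j$, it outputs a fixed point. This defines $G$, which has at most $N/k$ levels for large $k$. For $x$ of kind (K3),
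$$d(x,G(Y))\le d(x,\mathcal C)+\bar\Delta+4\epsilon\qquad\text{w.h.p.}\tag{8}$$

*Step 4 (the dominated sets).* Let $q_{\mathcal C}$ be the average of the finitely many densities
$$\prod_iq(y_i)\qquad\text{and}\qquad\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\prod_iq_{c_i}(y_i)$$
supplied by (K1) and (K2). If there are none, put $q_{\mathcal C}=1$. For $x$ of kind (K1) or (K2), Lemma 4b) and Chebyshev's inequality give
$$\log\frac{h(Y|x)}{q_{\mathcal C}(Y)}\le k(\alpha-3\beta)\qquad\text{w.h.p.}\tag{9}$$

The encoder does not know $x$, but it can estimate $\log h(Y|x)$. By Lemma 4a) and b), there is a bounded $f$ such that $E_xf(Y)$ is uniformly within $\beta/2$ of $E_x\log h(Y|x)$ for single letters. Hence, for all $x\in\mathcal X_k$,
$$\Big|\log h(Y|x)-\sum_if(Y_i)\Big|\le k\beta\qquad\text{w.h.p.}\tag{10}$$
Define
$$S_{\mathcal C}=\Big\{y:\sum_if(y_i)-\log q_{\mathcal C}(y)\le k(\alpha-2\beta)\Big\},$$
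$$A_{\mathcal C}=\{(x,y):\ y\in S_{\mathcal C},\ h(y|x)\le(m/k^3)\,q_{\mathcal C}(y)\}.$$
By (10), $P_x\{Y\in S_{\mathcal C},\,(x,Y)\notin A_{\mathcal C}\}\to0$ uniformly. So (4) holds when $Q'$ equals $Q$ on $S_{\mathcal C}$ and $G$ elsewhere.

If $\alpha\le R$, the set $A_{\mathcal C}$ does not depend on $\mathcal C$. If $\alpha>R$, the number of such sets has logarithm $O(Nk)=o(m)$. Proposition 1 therefore applies.

For $x$ of kind (K1) or (K2), (9) and (10) give $P_x(A_{\mathcal C}^c)\to0$. For all other $x$ we have (8). Thus $\limsup\Delta_k^{\rm noisy}\le\bar\Delta+6\epsilon$, which proves i) and (7). For $\alpha<R$ the term $D_-$ in (7) vanishes, and ii) follows from Step 1.

*Step 5 (the limit at capacity).* The right-hand side of (6) is at least $J(R)$. By (1),
$$\bar\Delta\le\sup_{I(p)\ge\alpha}\big[D_+(R,p)-D_-(R,p)\big]+(C-\alpha)/R.$$
By Lemma 4c), the compact sets $\{I\ge\alpha\}$ shrink to $\{p^*\}$, and the bracket is upper semicontinuous. This proves iii).

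For iv), mix $p^*$ with a small mass on each of the two confusable inputs, keeping $I(p)>\alpha$, and apply Lemma 4d). The same lemma applied to $p^*$ gives $J(R)>0$. □

The threshold is unchanged when both kinds of noise studied in [1] are present.

*Corollary 1:* Assume Model A with two confusable inputs, as in iv). Let the encoder reach the decoder through $\lfloor\tau k\rfloor$ uses of a known discrete memoryless channel of capacity $C'>0$, where $\tau>0$. Define the redundancy over all encoder–decoder pairs. Then it tends to zero if $\alpha>C$, and it has a positive lower limit if $\alpha<C$.

*Proof:* An encoder–decoder pair defines a random map, so Lemmas 1 and 2 apply. If $\alpha>C$, every $x$ is of kind (K1). There is then a single dominated set $A$ with $P_x(A^c)\to0$ uniformly. Repeat the proof of Proposition 1, minimizing $D_A(\cdot,\nu)$ over encoder–decoder pairs. No codewords are deleted and $G$ is not needed.

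If $\alpha<C$, put $R=\tau C'$. By data processing, every pair has distortion at least $D_+(R,p)$ on $p^k$. Run the construction of Proposition 2 at a rate $R'<R$, and protect the informed encoder's index by a channel code with vanishing maximal error probability. Letting $R'\uparrow R$ gives (6). □

## V. Empirical Design for Gaussian Source Noise

In Model B, the capacity and the dispersion [23] are
$$C=\tfrac12\log(1+B),\qquad v=\frac{B(B+2)}{2(1+B)^2}.$$
Define
$$D_+(R)=\frac{B+B^2e^{-2R}}{1+B},\qquad D_-(R)=\big((1+B)e^{-2R}-1\big)_+,$$
and let $J(R)=D_+(R)-D_-(R)$. Explicitly,
$$J(R)=\begin{cases}\dfrac{1+2B}{1+B}\,(1-e^{-2R}),&R\le C,\\[2mm] \dfrac{B+B^2e^{-2R}}{1+B},&R\ge C.\end{cases}$$
Let $\Phi$ be the standard normal distribution function.

*Theorem 2:* Assume Model B and let $R>0$. If $\log m=kC+t\sqrt{kv}+o(\sqrt k)$ for some real $t$, then
$$\lim_k\Delta_k^{\rm clean}=\lim_k\Delta_k^{\rm noisy}=J(R)\,(1-\Phi(t)).$$
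Consequently, $\Delta_k\to0$ if and only if $(\log m-kC)/\sqrt k\to\infty$.

The factor $1-\Phi(t)$ is also the limiting probability of correct decoding for the best channel code with $m$ words [23]. Up to the factor $J(R)$, the minimax learning curve of the source coding problem is thus the success curve of the channel coding problem.

*Theorem 3:* Assume Model B, and let $R>0$ and $k^{-1}\log m\to\alpha>0$. If $\alpha<\min(R,C)$, then $\Delta_k\to D_+(R)$. If $R<\alpha<C$, then
$$J(R)\le\liminf_k\Delta_k\le\limsup_k\Delta_k\le\min\big\{2,\ D_+(R)+1-e^{2(\alpha-R)}\big\}.$$

Below $\min(R,C)$, then, training does not reduce the worst-case redundancy of an untrained quantizer. Between $R$ and $C$ the redundancy is at most twice the noise variance. This bound is nearly exact at high rates, since $J(R)\ge2-3e^{-2R}$ for $R\le C$.

*Proof of Theorems 2 and 3:* Let $q_{c,D}$ be the normal density with mean $c$ and covariance $(1+D)I$, and put $q_0=q_{0,B}$. Then
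$$\log\frac{h(Y|x)}{q_{c,D}(Y)}=\frac k2\log(1+D)+\frac{\|x-c\|^2+2\langle x-c,Z\rangle-D\|Z\|^2}{2(1+D)}.\tag{11}$$
Take $c=0$, $D=B$, and $\|x\|^2=ks$. By rotation invariance, (11) is distributed as a sum of $k$ i.i.d. terms. The sum has mean $kC-k(B-s)/(2(1+B))$ and variance $k(2s+B^2)/(2(1+B)^2)$.

Let $\log\gamma=kC+t\sqrt{kv}+o(\sqrt k)$. Use Chebyshev's inequality for $s\le B-k^{-1/4}$, and the Berry–Esseen theorem for the remaining $s$. This gives
$$\sup_xP_x\{h(Y|x)>\gamma q_0(Y)\}\to1-\Phi(t).\tag{12}$$
The same limit holds uniformly over the shell $kB-k^{1/4}\le\|x\|^2\le kB$.

*The Untrained Quantizer:* For $0<R'<R$, let $w=1-e^{-2R'}$ and $S=B^2/(1+B)$. Use the test channel
$$V=\frac{wB}{1+B}\,Y+\sqrt{w(1-w)S}\,Z',$$
with $Z'$ standard normal, and the reference law $N(0,wSI)$. The log-likelihood ratio is
$$kR'-\frac{\|Z'\|^2}2+\frac{\|V\|^2}{2wS}.$$
Uniformly over the ball, this is at most $kR'+o(k)$ w.h.p. Also $d(x,V)\le B-wS+o(1)=D_+(R')+o(1)$ w.h.p. Hence, for every $\epsilon>0$, Lemma 3 and projection give a $G$ with at most $N/k$ levels such that
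$$d(x,G(Y))\le D_+(R)+\epsilon\qquad\text{w.h.p.}\tag{13}$$

*Upper Bound:* Let $\alpha\le C$. If $\alpha\le R$, put $D=0$ and $q_{\mathcal C}=q_0$. If $\alpha>R$, fix $0<D<e^{2(\alpha-R)}-1$, round all codebooks to a $1/k$-net of the ball, and put
$$q_{\mathcal C}=\frac12q_0+\frac1{2|\mathcal C|}\sum_{c\in\mathcal C}q_{c,D}.$$
Let $A_{\mathcal C}=\{h\le(m/k^3)q_{\mathcal C}\}$. The number of these sets has logarithm $o(m)$, and (4) follows from the second part of Lemma 1. So Proposition 1 applies.

If $\alpha>R$ and $d(x,\mathcal C)\le D$, then by (11),
$$\log\frac{h(Y|x)}{q_{\mathcal C}(Y)}\le kR+\frac k2\log(1+D)+o(k)\qquad\text{w.h.p.},$$
so $P_x(A_{\mathcal C}^c)\to0$. In all remaining cases $d(x,\mathcal C)\ge D$. Since $D\le D_-(R)\le D_+(R)$, (13) gives
$$\Delta_k^{\rm noisy}\le(D_+(R)+\epsilon-D)\,\sup_xP_x\Big\{h>\frac{m}{2k^3}\,q_0\Big\}+o(1).$$
Let $\epsilon\to0$ and $D\to(e^{2(\alpha-R)}-1)_+$. With (12), this proves the upper bound of Theorem 2. Bounding the probability by one proves the upper bounds of Theorem 3, except for the constant $2$.

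*Lower Bound:* Fix $D\in(D_-(R),B)$. Let $\tilde X=\tilde U+\tilde U'$, where the summands are independent with laws $N(0,(B-D)I)$ and $N(0,DI)$. Let $(U,X)$ be $(\tilde U,\tilde X)$ conditioned on $\tilde X$ lying in the shell above. The shell has probability of order $k^{-1/4}$, which exceeds $1/k$ for large $k$. All densities after conditioning are therefore at most $k$ times their Gaussian counterparts. In particular, $g_0\le kq_0$.

We verify (H2). The density of $U$, evaluated at $U$, falls below $1/k$ times its Gaussian counterpart with probability at most $1/k$. The same holds for $Y$. So w.h.p. $\log(g(Y|U)/g_0(Y))$ exceeds the Gaussian information density by at most $3\log k$. The Gaussian information density has mean
$$\frac k2\log\frac{1+B}{1+D}<kR.$$
Its deviations of order $k$ have exponentially small probability, and this remains so after conditioning. Hence (H2) holds. Likewise $d(X,\bar U)\le D+\epsilon$ w.h.p.

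Next we show that $D^*(\mu_0)\ge D_+(R)-o(1)$. Since $\mu_0$ is invariant under orthogonal maps, $M(Y)=E[X|Y]$ is parallel to $Y$. It is therefore the conditional mean of the projection $\langle X,Y\rangle Y/\|Y\|^2$. By the law of large numbers and uniform integrability, the projection satisfies, and hence so does $M(Y)$,
$$E\,d\Big(\,\cdot\,,\ \frac{BY}{1+B}\Big)\to0.$$
It follows that $E\,d(X,M(Y))\to B/(1+B)$.

Because $g_0\le kq_0$, the differential entropy of $Y$ is at least $\frac k2\log(2\pi e(1+B))-o(k)$. By the Shannon lower bound, every $N$-level quantizer of $Y$ has per-letter squared error at least $(1+B)e^{-2R}-o(1)$. The decomposition
$$D(Q,\mu_0)=E\,d(X,M(Y))+E\,d(M(Y),Q(Y))$$
now gives $D^*(\mu_0)\ge D_+(R)-o(1)$.

Proposition 2, with $G$ from (13), yields
$$\Delta_k^{\rm clean}\ge(D_+(R)-D)\,P(F)-\epsilon-o(1).$$
Here $P(F)\ge P\{h>k^3m\,q_0\}$. This tends to $1-\Phi(t)$ in Theorem 2, and to one if $\alpha<C$. Let $D\downarrow D_-(R)$ and $\epsilon\to0$. If $\alpha<\min(R,C)$, use (H1) with the same $\mu_0$ instead, which replaces $D$ by zero. All lower bounds follow. The last assertion of Theorem 2 follows because $\Delta_k$ is nonincreasing in $m$.

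*The Constant 2:* Let $\alpha>R$. For a codebook $\mathcal C\subset\mathbb R^k$, put $f_{\mathcal C}(y)=\min_c\|y-c\|^2$, and let $Q_{\mathcal C}$ be the nearest neighbor quantizer. Almost everywhere $\nabla f_{\mathcal C}(y)=2(y-Q_{\mathcal C}(y))$. Gaussian integration by parts gives
$$2E\langle Z,Y-Q_{\mathcal C}(Y)\rangle=E[(\|Z\|^2-k)f_{\mathcal C}(Y)].$$
Expanding $\|Y-Q_{\mathcal C}(Y)-Z\|^2$, we obtain
$$kD(Q_{\mathcal C},\mu)=k+Ef_{\mathcal C}(Y)-E[(\|Z\|^2-k)f_{\mathcal C}(Y)].\tag{14}$$

Take $\mathcal C\subset\mathcal V_k$ with $E\,d(X,\mathcal C)\le D^*(\mu)+1/k$. The function $H(z)=Ef_{\mathcal C+z}(Y)$ is smooth and coercive. It has a minimizer $z^*$, and $H(z^*)\le H(0)=O(k)$ forces $\|z^*\|=O(\sqrt k)$.

The last expectation in (14), for the codebook $\mathcal C+z$, is the Laplacian of $H$ at $z$. It is nonnegative at $z^*$. Therefore
$$kD(Q_{\mathcal C+z^*},\mu)\le k+H(0)\le2k+kE\,d(X,\mathcal C).$$
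By (14), moving each codeword by at most $1/k$ changes the distortion by $o(1)$. So we may restrict the codewords to a net in a ball of radius $O(\sqrt k)$, and then project the reproductions onto $\mathcal V_k$. The resulting family has log-cardinality $O(Nk\log k)=o(m)$, and (3) gives $\limsup\Delta_k^{\rm noisy}\le2$. □

Removing the constraint on the number of levels turns quantizer design into the learning of a denoiser $\hat M$.

*Corollary 2:* With clean or noisy training vectors, the minimax value of $k^{-1}E\|\hat M(Y)-E[X|Y]\|^2$ has the following limits. In Model A, with $0<\alpha\ne C$, it tends to
$$\sup\{E\operatorname{Var}(X|Y):\ X\sim p,\ I(p)\ge\alpha\},$$
where the supremum of the empty set is zero. In Model B, with $m$ as in Theorem 2, it tends to $\frac B{1+B}(1-\Phi(t))$.

*Proof:* For large $R$, the set $\mathcal V_k$ can be covered by $N$ balls of arbitrarily small radius relative to $\sqrt k$. The quantization and denoising redundancies thus differ by an amount that tends to zero as $R\to\infty$, uniformly in $k$. Also $D_+(R,p)\to E\operatorname{Var}(X|Y)$ uniformly in $p$. Let $R\to\infty$ in Theorems 1 and 2. □

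In Model B, $E[X|Y=y]=y+\nabla\log g_\mu(y)$, so the same limit is the minimax per-coordinate error of score estimation.

## VI. Conclusion

Under the conditions of Section II, the worst-case number of training vectors needed for noisy source quantization is governed by the capacity of the noise, at every positive rate. Clean training data do not change the exponent. For Gaussian noise they do not change the second-order term either.

The exact redundancy for $R\le\alpha<C$ remains open. It also remains to extend Theorem 2 beyond Gaussian noise. The Gaussian proof relies on choosing between two quantizers after a perturbation of $Y$ that is negligible in total variation, and we have no such device for channels with zero transition probabilities.

## Appendix A: Proof of Lemma 1

*Model A:* We first prove Lemma 4a). The functions $x\mapsto E_xf(Y)$ are continuous by (A1). By (A3), no nonzero signed measure annihilates them all. They are therefore dense, by the Hahn–Banach theorem.

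Fix $\delta>0$. Take a continuous partition of unity $\chi_1,\dots,\chi_n$ on $\mathcal X$ and points $\xi_j\in\mathcal X$ such that $|x-\xi_j|\le\delta$ on the support of $\chi_j$. Choose bounded $f_j$ with $|E_xf_j(Y)-\chi_j(x)|\le\delta/n$ for all letters $x$.

Let $y^{-i}$ denote $y$ without its $i$th coordinate, and define
$$w_i(y^{-i},\xi)=E\int\big(\xi-Q_i(y^{-i},y')\big)^2h(y'|\xi)\,\lambda(dy'),$$
where the expectation is over the seed. Then $0\le w_i\le1$ and
$$E_x(x_i-Q_i(Y))^2=E_xw_i(Y^{-i},x_i).$$
By (A1), moving $\xi$ by at most $\delta$ changes $w_i$ by at most $2\delta+K\delta^s$. Put
$$\psi_Q(y)=\frac1k\sum_i\sum_jf_j(y_i)\,w_i(y^{-i},\xi_j).$$
Given $x$, the variables $Y_i$ and $Y^{-i}$ are independent. The bias of $\psi_Q$ is therefore at most $3\delta+K\delta^s$. Also $|\psi_Q|\le\sum_j\|f_j\|_\infty$, which does not depend on $k$.

*Model B:* Let $Z'$ be an independent standard normal vector and $\eta=k^{-1/3}$. Given $x$, the vectors
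$$Y'=Y+\eta Z',\qquad Y''=Y-Z'/\eta$$
are independent. By Pinsker's inequality, the laws of $Y'$ and $Y$ are within $O(\eta^2\sqrt k)=O(k^{-1/6})$ in total variation. Put
$$\hat d(u)=\frac1k\big(\|Y\|^2-k-2\langle Y'',u\rangle+\|u\|^2\big).$$
For $u=Q(Y')$,
$$\hat d(u)-d(x,u)=\frac{\|Y\|^2-k-\|x\|^2}k-\frac{2\langle Y''-x,u\rangle}k.$$
The first term has second moment $O(1/k)$. By independence, the second has second moment at most $4B(1+\eta^{-2})/k$. So $E_x|\hat d(u)-d(x,u)|=O(k^{-1/6})$.

Clip $\hat d(Q(Y'))$ to $[0,4B]$, and let $\psi_Q(y)$ be its conditional expectation given $Y=y$. This proves the first claim. For the second, output whichever of $Q_1(Y')$ and $Q_2(Y')$ has the smaller $\hat d$, and regard $Z'$ as part of the seed. □

## Appendix B: Proof of Lemma 4

Part a) was proved in Appendix A.

b) Write $h=h(\cdot|x)$. We have $\log^+q\le\log^+h+\log^+(q/h)$ and
$$\int h\,(\log^+(q/h))^2d\lambda\le\int q\,d\lambda=1.$$
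Together with (A2) and $\inf q>0$, this bounds $E_x\log^2q(Y)$ uniformly, and the moment claim follows.

The function $x\mapsto\int h\log h\,d\lambda$ is continuous by (A1) and the uniform integrability provided by (A2). The function $x\mapsto\int h\log q\,d\lambda$ is continuous by (A1) and the Cauchy–Schwarz inequality. Finally, $\int\kappa_q\,dp\ge I(p)$ for every $q$. The choice $q=(1-\eta)g_p+\eta$ gives at most $I(p)-\log(1-\eta)$.

c) By b), $I$ is an infimum of continuous functions. It is thus upper semicontinuous and attains a finite maximum. The difference $I(\frac{p+p'}2)-\frac12(I(p)+I(p'))$ is the Jensen–Shannon divergence between the two output laws. By (A3) it is positive if $p\ne p'$, so the maximizer is unique.

A test channel with $\int\rho\,dp<R$ keeps this property near $p$, and $I(V;Y)\le\int\rho\,dp$. Its distortion $\int a\,dp$ is continuous in $p$. Hence $D_+$ is upper semicontinuous.

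For $D_-$, take nearly optimal laws of $(U,X)$ along a convergent sequence of input laws, and pass to a weakly convergent subsequence. The distortions converge. For every finite partition of the output alphabet, the joint laws of $U$ and the cell containing $Y$ converge weakly, by (A1). Lower semicontinuity of mutual information gives $I(U;Y)\le R$ in the limit.

d) Since $D_-\le D_0\le D_+$, it suffices to rule out $D_0(R,p)=D_+(R,p)$. Suppose that equality holds. The common value is positive, being at least $E\operatorname{Var}(X|Y)$.

The infimum defining $D_+$ is attained, because it reduces to the distortion-rate problem for the bounded variable $E[X|Y]$. Let $X\to Y\to V$ attain it, so that $I(V;X)\le I(V;Y)\le R$.

The function $D_0(\cdot,p)$ is convex, tends to zero at infinity, and is positive at $R>0$. It therefore has a supporting line at $R$ of slope $-1/\theta$, with $0<\theta<\infty$. It follows that $I(V;X)=I(V;Y)=R$, and that $V$ minimizes $I(V;X)+\theta E(X-V)^2$ over all kernels from $X$.

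Let $r$ be the law of $V$. By the Gibbs variational principle, the conditional law of $V$ given $X=x$ is, almost surely,
$$r_x(du)\propto e^{-\theta(x-u)^2}r(du).$$
Since $I(V;X)>0$, the law $r$ is not a point mass, and so the mean of $r_x$ is strictly increasing in $x$.

On the other hand, $I(V;Y|X)=I(V;Y)-I(V;X)=0$. Thus $r_X$ is also the conditional law of $V$ given $(X,Y)$, which depends only on $Y$. Hence $X$ is almost surely a function of $Y$, a contradiction. □
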